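# Steady k-Clustering: How Often Must a Point Change Its Label?

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on consistent clustering counts how often the centers of an online clustering must change. We ask instead how often a single *point* must change its cluster, if the clustering is to have $k$ clusters and be a constant approximation at all times. For $n$ points of polynomial spread and $\log\log n\le k\le n/2$, the answer is
$$\Theta(\log k+\log\log n)$$
for $k$-MEDIAN, $k$-MEANS, $k$-CENTER and every fixed $\ell_p$ objective. This is the logarithm of the number of center changes that are necessary. Our algorithm is deterministic, runs in polynomial time, and bounds the relabelings of every point. The lower bound holds even for the average point, and even if the whole stream is known in advance.

## 1. Introduction

An online algorithm that never revises its cluster labels cannot have a bounded competitive ratio (Liberty et al., 2016). Lattanzi & Vassilvitskii (2017) therefore allowed revisions and counted them. They proved that a constant approximation forces $\Omega(k\log n)$ changes to the set of centers, and that $O(k^2\log^4 n)$ changes suffice.

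Their motivating applications suggest a second thing to count. One application is a load balancer that sends similar jobs to the same machine. The other is a learning system that uses the identifier of a point's cluster as a feature. In both, a point never sees the centers. It sees a label in $\{1,\dots,k\}$, and it is disturbed when that label changes.

### 1.1. Steadiness

We ask what can be promised to each point when it arrives. What is the least $\beta$ for which an algorithm can keep a constant approximation and relabel no point more than $\beta$ times?

Counting centers does not answer this. For $k=1$, batches of geometrically growing size at equidistant locations move the median $\Omega(\log n)$ times, yet no label changes. In the other direction, one center change can relabel most of the input, and the same point can be hit by one change after another.

### 1.2. Our Contributions

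Let $\Delta$ bound the spread of the input, and put
$$\beta^*=\min\{k,\ \log n,\ \log k+\log\log\Delta\}.$$

We show that $\Omega(\beta^*)$ relabelings are necessary for every $\ell_p$ objective when $k\le n/2$ and $\Delta\ge n^2$ (Section 3.1). For $k$-CENTER, $O(\beta^*)$ suffice by a short argument (Section 4).

Our main result is an algorithm for every fixed $p<\infty$ that relabels each point
$$O(\min\{\log n,\ \log k+\log\log(n\Delta)\})$$
times (Section 5). This matches the lower bound whenever $k\ge\min\{\log n,\log\log\Delta\}$. For smaller $k$ and finite $p$, a gap remains.

### 1.3. Related Work

Fichtenberger et al. (2021) reduced the number of center changes to $k\,\mathrm{polylog}(n\Delta)$. Labeling points by their nearest centers then gives $k\,\mathrm{polylog}(n\Delta)$ relabelings per point. This is the best earlier per-point bound we know for $k$-MEDIAN with $k$ clusters, and ours is exponentially smaller.

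Several papers study labels directly. Moseley et al. (2023) point out how weak such center-based guarantees are for individual points. They forbid relabeling altogether and, given a bound on the final optimum, stay within a factor $O(k^53^k)$ of that bound. Chakraborty et al. (2025) and Gadekar et al. (2025; 2026) optimize a single transition between two clusterings under a budget on reassignments. Chakraborty et al. suggest, as future work, counting total changes of labels drawn from $\{1,\dots,k\}$. For facility location, where the number of clusters is free, Guo et al. (2020) obtain $O(\log n)$ amortized reconnections.

In the incremental model of Charikar et al. (2004), clusters may be merged but never split. Deterministic algorithms of this kind have ratio $\Omega(k)$ for $k$-MEDIAN with $k$ clusters (Charikar & Panigrahy, 2001), although $O(k)$ clusters permit a constant ratio (Fotakis, 2006). Our algorithm must therefore split clusters.

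We borrow several tools:

- The radii of Section 5.3 are those of Mettu & Plaxton (2003).
- Our sketch is a deterministic substitute for that of Meyerson (2001), with the weight doubling of Lattanzi & Vassilvitskii (2017).
- Our separated centers resemble the pivots of Moseley et al. (2023), and our active centers resemble marked pages (Fiat et al., 1991).
- Pairing centers with optimal ones is in the spirit of Fichtenberger et al. (2021).
- Guo et al. (2020) also freeze old clients, by a different rule.

## 2. Preliminaries

At most $n$ points of a metric space arrive one at a time, and $X_t$ denotes the first $t$ of them. Points may coincide. Nonzero distances lie in $[1,\Delta]$, where $\Delta\ge4$ is known. We assume $k\ge2$. Logarithms are in base 2, and $B(x,r)$ is the closed ball in the current point set.

For a set $X$ with weights $w$ (by default 1) and $p\in[1,\infty]$, let
$$\mathrm{cost}(X,S)=\Big(\sum_{x\in X}w(x)\,d(x,S)^p\Big)^{1/p},$$
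read as a maximum when $p=\infty$. Let $\mathrm{opt}(X)$ be its minimum over $S\subseteq X$ with $|S|\le k$. The cases $p=1,2,\infty$ are $k$-MEDIAN, the square root of $k$-MEANS, and $k$-CENTER. Hidden constants may depend on $p$.

Moving each center to its nearest point of $X$ shows that, for any set $S$ of at most $k$ points of the space,
$$\mathrm{opt}(X)\le 2\,\mathrm{cost}(X,S).\tag{1}$$

We use one result as a black box. For fixed $p<\infty$, there is a deterministic polynomial-time algorithm APX that returns at most $k$ points of $X$ of cost at most $\rho\cdot\mathrm{opt}(X)$, where $\rho=O(p)$ (Gupta & Tangwongsan, 2008).

## 3. Steadiness

A *labeling* of $X$ is a map $\ell:X\to[k]$. Its cost is the minimum, over all choices of centers $z:[k]\to X$, of the weighted $\ell_p$ norm of the distances $d(x,z(\ell(x)))$. Thus a point pays for the distance to its own center, which need not be the nearest one.

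**Definition 3.1.** *A sequence of labelings $\ell_t:X_t\to[k]$ is $(\alpha,\beta)$-steady if:*

*(i)* **Approximation.** *Every $\ell_t$ has cost at most $\alpha\cdot\mathrm{opt}(X_t)$.*

*(ii)* **Steadiness.** *For every point $x$, there are at most $\beta$ times $t$ with $x\in X_{t-1}$ and $\ell_t(x)\ne\ell_{t-1}(x)$.*

### 3.1. A lower bound

**Theorem 3.2.** *Fix $\alpha\ge1$ and $p\in[1,\infty]$. Let $n$ be sufficiently large in terms of $\alpha$, let $k\le n/2$, and let $\Delta\ge n^2$. There is a stream of at most $n$ points on which every sequence of $\alpha$-approximate labelings relabels the average point $\Omega_\alpha(\beta^*)$ times.*

*Proof.* We use two streams. The first forces merges in parallel, and the second forces them one at a time.

*First stream.* Let $q$ be the largest power of two not exceeding $k$. Put $\gamma=4\alpha$ and $H=\min\{\log q,\lfloor\log_\gamma n\rfloor-1\}$. The first $q$ points are the leaves of a complete binary tree. Two leaves whose lowest common ancestor has height $i$ are at distance $\gamma^{\min\{i,H\}}$. Then *far* points arrive, each at distance $\Delta$ from all other points. For $0\le j\le H$, *checkpoint* $j$ is the time when the leaves and $k-q/2^j$ far points are present. The stream ends at checkpoint $H$.

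At checkpoint $j$, we can place a center at each far point and one in each subtree of height $j$. Hence $\mathrm{opt}\le q^{1/p}\gamma^j$. Since $\alpha q\gamma^j<\Delta$, each far point must have a label to itself. So the leaves use at most $q/2^j$ labels.

For $j<H$, call a leaf *good* if its center at checkpoint $j$ lies in the leaf's own subtree of height $j$. Every other leaf pays at least $4\alpha\gamma^j$, so at most $q/4$ leaves are not good. Each label has at most $2^j$ good leaves, and the leaves use at most $q/2^{j+1}$ labels at checkpoint $j+1$. Hence at most $q/2$ good leaves have the same label at both checkpoints, and at least $q/4$ leaves are relabeled in between.

The stream has fewer than $3q$ points, so the average point is relabeled at least $H/12=\Omega_\alpha(\log k)$ times.

*Second stream.* Let $N=\lfloor\min\{2^k,n,\sqrt{\log\Delta}\}\rfloor$, and suppose $N>4k^2$. For $k\le t\le N$, we define a partition $\mathcal P_t$ of $\{x_1,\dots,x_t\}$ into $k$ parts whose sizes are powers of two. The partition $\mathcal P_k$ consists of singletons. Adding $\{x_t\}$ to $\mathcal P_{t-1}$ gives $k+1$ parts of total size at most $2^k$, so two of them have equal size. Merge those two to obtain $\mathcal P_t$.

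Now put $\gamma=2\alpha N$. For $x\ne y$, let $d(x,y)=\gamma^s$, where $s$ is the first time at which $x$ and $y$ share a part, or $N+1$ if they never do. This is an ultrametric. For large $n$, its diameter is at most $\gamma^{N+1}\le\Delta$.

At time $t$ we have $\alpha\cdot\mathrm{opt}(X_t)\le\alpha N\gamma^t<\gamma^{t+1}$, so the center of every point lies in that point's own part. There are $k$ parts and $k$ labels, so the label classes are exactly the parts of $\mathcal P_t$.

When two parts of size $s\ge2$ merge, both belonged to $\mathcal P_{t-1}$, so at least $s$ points are relabeled. A final part of size $s$ therefore accounts for at least $\frac s2\log\frac s2$ relabelings. By convexity, the average point is relabeled at least $\frac12\log\frac N{2k}\ge\frac14\log N$ times.

Use the first stream if $N\le4k^2$ and the second otherwise. Either way the average is $\Omega_\alpha(\log k+\log N)=\Omega_\alpha(\beta^*)$. □

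## 4. Warm up: k-CENTER Clustering

For $p=\infty$ it suffices to combine the DOUBLING algorithm of Charikar et al. (2004) with the classical union-by-rank rule.

**Lemma 4.1.** *There is an $(8,O(\beta^*))$-steady online algorithm for $k$-CENTER.*

*Proof.* DOUBLING keeps a threshold $\tau$, initially $1/2$. A new point joins a center within distance $\tau$ if there is one, and otherwise starts a cluster. While there are $k+1$ clusters, the algorithm doubles $\tau$, keeps a maximal set of centers that are pairwise more than $\tau$ apart, and merges every other cluster into a kept center within distance $\tau$.

The cost is zero until the first doubling. Afterwards, clusters have radius at most $2\tau$ and $\mathrm{opt}>\tau/4$. The number of clusters ever started is $M\le\min\{n,(k+1)(\log\Delta+3)\}$.

Give a new cluster rank 0 and a fresh name, and perform merges two clusters at a time. The cluster of larger rank keeps its name and rank. In a tie, either name is kept and the rank grows by one. A name that survives the step in which it was created receives an unused label.

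A point's name changes only when the rank of its cluster grows. Rank $j$ requires $2^j$ started clusters, so ranks are at most $\log M$. Moreover, the number of clusters of rank at least $j$ grows only when the number of rank at least $j-1$ falls. By induction on $j$, it never exceeds $k+1-j$ for $j\le k+1$. So ranks are also at most $k$. □

## 5. Main Algorithm

From now on $p<\infty$ is fixed.

### 5.1. Main ideas

We first compress the input into $m=\mathrm{poly}(k,\log(n\Delta))$ weighted *items*. The main task is then to relabel each item $O(\log m)$ times, whatever the weights and distances are.

We maintain $k$ centers so that an item is disturbed only $O(1)$ times before the weight around it grows by a constant factor. After $O(\log m)$ such increases, the item is light compared with its surroundings. We then call it *old*, and from then on it only follows merges.

Old items can take part in many merges, and young items can split off from their clusters, so union by rank no longer applies. We replace it with a potential that handles both kinds of item.

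### 5.2. The sketch

An item is a point that has already arrived, together with a fixed positive integer weight. Several items may share a location.

**Lemma 5.1.** *A deterministic online procedure emits $m\le\min\{n,O(k^2\log^3(n\Delta))\}$ items, and ties each point permanently to an item when the point arrives. At every time $t$, an $\alpha$-approximate labeling of the emitted items induces an $O(\alpha)$-approximate labeling of $X_t$.*

*Proof.* We first attach each point to a member of a growing set $F$ of *sites*. Let $L_t=\max_{s\le t}\mathrm{cost}(X_s,\mathrm{APX}(X_s))$. By (1),
$$\mathrm{opt}(X_t)\le L_t\le2\rho\,\mathrm{opt}(X_t).$$
While $L_t=0$ there are at most $k$ locations. Each is made a site, and points are attached at distance zero. Afterwards, a *stage* is a maximal interval in which $L_t\in[L,2L)$ for a fixed power of two $L$. There are $O(\log(n\Delta))$ stages.

Put $J=k(1+\lfloor\log\Delta\rfloor)$ and $f=L/J^{1/p}$. A stage begins with an empty *batch* $Q$. When $x$ arrives, add it to $Q$.

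- If $\mathrm{cost}(Q,F)\le f$, attach $x$ to its nearest site.
- Otherwise add $x$ and $\mathrm{APX}(Q)$ to $F$, attach $x$ to itself, close the batch, and begin an empty one.

The attachment distances of one batch have $\ell_p$ norm at most $f$.

We claim that a stage has $O(J)$ batches. Let $S$ be optimal at the end of the stage, let $o(x)$ be the point of $S$ nearest to $x$, and put $\varepsilon=1/(4\rho+3)$. Since $S$ has cost less than $2L$, at most $(2/\varepsilon)^pJ$ batches have $\mathrm{cost}(Q,S)\ge\varepsilon f$.

For any other closed batch, consider the vector $(d(o(x),F))_{x\in Q}$. Before $F$ is enlarged, its norm exceeds $(1-\varepsilon)f$. Afterwards, by (1), its norm is less than $(1+2\rho)\varepsilon f=(1-\varepsilon)f/2$. So $d(o,F)$ is more than halved for some $o\in S$. This can happen at most $J$ times, which proves the claim.

The attachment distances of a stage therefore have norm $O(J^{1/p}f)=O(L)$. Summing over stages, their norm up to time $t$ is $E_t=O(\mathrm{opt}(X_t))$. There are $O(k^2\log^2(n\Delta))$ sites.

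When a site receives its $2^i$-th point, for $i\ge0$, emit an item of weight $2^i$ at that site. Tie the site's points numbered $2^i,\dots,2^{i+1}-1$ to this item. This gives the bound on $m$.

No item has more points tied to it than its weight. So the induced labeling costs at most $E_t$ more than the labeling of the items. Also, the total weight at a site is at most twice its number of points. So by (1) the items have optimum at most $4(E_t+\mathrm{opt}(X_t))=O(\mathrm{opt}(X_t))$. □

### 5.3. From the sketch to k centers

Until Section 5.6 we work only with items, and opt refers to the items emitted so far. While they occupy at most $k$ locations, each location has its own label. After that we process each new item in a *round*.

We keep a scale $\lambda$, which changes only by being multiplied by 4. A *phase* is a maximal period in which $\lambda$ is constant. The *radius* of an item is
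$$r(x)=\min\{r>0:\ w(B(x,r))\,r^p\ge\lambda^p\},$$
always computed from the current items and the current scale. We call $B(x,r(x))$ the *core* of $x$. The definition gives three facts:

- $|r(x)-r(y)|\le d(x,y)$;
- $r(x)/\lambda\le w(x)^{-1/p}$;
- $r(x)/\lambda$ never increases.

Define
$$\mathrm{sep}(x,y)=5\max\{r(x),r(y)\}+20\min\{r(x),r(y)\}.$$
This is monotone in both radii, and is at most $5r(x)+20r(y)$ whichever radius is larger. A set is *$\sigma$-separated* if $d(x,y)\ge\sigma\,\mathrm{sep}(x,y)$ for all distinct members $x,y$. In a 1-separated set, the balls $B(c,2r(c))$ are disjoint.

The operation $\mathrm{Insert}_\sigma(Z,y)$ considers $D=\{c\in Z:d(y,c)\le10\sigma r(c)\}$. If $D$ is nonempty, it drops from $Z$ one member of $D$ of smallest radius. It then adds $y$. The unequal coefficients in sep are chosen so that dropping one member is enough.

**Lemma 5.2.** *If $Z$ is $\sigma$-separated and $d(y,Z)>40\sigma r(y)$, then $\mathrm{Insert}_\sigma(Z,y)$ is $\sigma$-separated. A dropped member $c$ satisfies $r(y)<r(c)/4$.*

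*Proof.* The second claim follows from $40\sigma r(y)<d(y,c)\le10\sigma r(c)$. For $c'\in Z\setminus D$,
$$d(y,c')>\sigma\max\{10r(c'),40r(y)\}\ge\sigma(5r(c')+20r(y)).$$
For $c'\in D\setminus\{c\}$ we have $r(c')\ge r(c)$, so
$$d(y,c')\ge\sigma(5r(c')+20r(c))-10\sigma r(c)\ge\sigma(5r(c')+20r(y)).\qquad\square$$

We maintain a set $C$ of *centers* and a subset $A$ of *active* centers. In the first round, set $\lambda=1/100$ and let $C=A$ contain one item from each of the $k+1$ locations. Every round, including the first, runs Algorithm 1 after its item has been added.

---

**Algorithm 1** *UpdateCenters*

Apply the first applicable rule, and repeat until none applies.

1. **Delete.** If $|C|=k+1$ and $C\ne A$, delete from $C$ any center outside $A$.
2. **Rescale.** If $|C|=k+1$ and $C=A$, multiply $\lambda$ by 4. Scan $C$ in order of nondecreasing radius. Keep $c$ in $A$ if $d(c,a)\ge4\,\mathrm{sep}(c,a)$ for every center $a$ kept so far. Otherwise remove $c$ from $A$, and say that it is *merged* into one such violating $a$.
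3. **Activate.** Suppose an item $y$ has $d(y,A)>160r(y)$, and either $y\in C$ or $d(y,C)>40r(y)$. Set $A\leftarrow\mathrm{Insert}_4(A,y)$, and say that the center dropped from $A$, if any, is *displaced* by $y$. If $y\notin C$, also set $C\leftarrow\mathrm{Insert}_1(C,y)$.

---

A center $c$ that leaves $A$ thus has an active *successor* $c'$, and
$$\begin{aligned}&\text{merge:}&&d(c,c')\le100r(c),&&r(c')\le r(c);\\&\text{displacement:}&&d(c,c')\le40r(c),&&r(c')<r(c)/4.\end{aligned}\tag{2}$$

**Lemma 5.3.** *Before and after every rule, $A\subseteq C$, the set $C$ is 1-separated, the set $A$ is 4-separated, and $\lambda\le\mathrm{opt}$. Each round ends after polynomially many steps, with $|C|=k$ and $d(x,A)\le6600\,r(x)$ for every item $x$.*

*Proof.* Initially all radii are at most $1/100$, so $A$ is 4-separated. New items only shrink radii. Rescaling multiplies radii by at most 4, so the 4-separated set $C$ remains 1-separated, and the scan makes $A$ 4-separated. Activation preserves separation by Lemma 5.2. A center $c$ that activation drops from $C$ has $d(y,c)\le10r(c)$, so it is not in the new 4-separated set $A$. Hence $A\subseteq C$.

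Whenever $\lambda$ is set, $C$ is a 1-separated set of $k+1$ centers. Any $k$ points miss one of the balls $B(c,2r(c))$, and so have cost at least $\lambda$ on the core of $c$. Later items only add to this cost, so $\lambda\le\mathrm{opt}$.

This also bounds the number of rescalings by $O(\log(n\Delta))$. Within one round and one phase, the radii are fixed and lie in $[\lambda/(2n),\lambda]$. Each activation either enlarges $A$ or replaces a member by one of less than a quarter of its radius. So there are $O(k\log n)$ activations in that time, and at most one more deletion than activations. The size of $C$ is always $k$ or $k+1$, and a round cannot end with $k+1$.

Finally, suppose that no rule applies and $d(x,A)>160r(x)$. Then some $c\in C$ has $d(x,c)\le40r(x)$, and so $r(c)\le41r(x)$. Since $c$ cannot be activated, $d(x,A)\le(40+160\cdot41)\,r(x)=6600\,r(x)$. □

### 5.4. From centers to clusters

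Each item $x$ has a *home* $h(x)\in A$. When the home leaves $A$, its successor becomes the home.

To *anchor* $x$ is to set $h(x)$ to a nearest active center and to record $u_x=r(x)/\lambda$. We write $R(x)=\lambda u_x$, using the current $\lambda$. Thus $r(x)\le R(x)$ at all times.

An item is anchored at the end of the first round in which it is present, and is then *young*. A young item is anchored again at the end of any round in which $r(x)\le R(x)/2$. The $i$-th item becomes *old* at its $\lceil2\log(i+1)\rceil$-th re-anchoring, and is never anchored after that.

At the end of a round, after anchoring, we form one cluster for each center of $C$:

- A young item $x$ with $d(x,c)\le2r(c)$ for some $c\in C$ is *captured* by $c$, and belongs to the cluster of $c$. By separation, $c$ is the unique nearest center to $x$.
- Every other item belongs to the cluster of its home.

**Lemma 5.4.** *There is an absolute constant $K\ge2$ such that, at all times, $r(h(x))\le KR(x)$ and $d(x,h(x))\le KR(x)$.*

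*Proof.* Let $K_0=6601$. At anchoring, both quantities are at most $K_0R(x)$ by Lemma 5.3. Until the next anchoring, $r(h(x))/\lambda$ does not increase, by (2). So $r(h(x))\le K_0R(x)$ throughout.

In one phase the home undergoes at most one merge, followed by displacements whose radii fall geometrically. By (2), it travels at most $(100+\frac43\cdot40)K_0R(x)\le154K_0R(x)$ in that phase. Since $R(x)$ grows by a factor of 4 per phase, the total distance traveled is less than $206K_0$ times the current $R(x)$. Take $K=207K_0$. □

**Lemma 5.5.** *At the end of each round, the clusters form a labeling of cost $O(\mathrm{opt})$.*

*Proof.* Let $S$ be optimal. Call $c\in C$ *matched* if some point of $S$ lies within $\frac32r(c)$ of it, and let $z(c)$ be such a point. For an unmatched center, let $z(c)=c$. We bound the cost of serving each cluster $c$ from $z(c)$.

Let $U$ be the number of unmatched centers. Their cores are disjoint, and each contributes at least $(\lambda/2)^p$ to $\mathrm{opt}^p$. So $U\lambda^p\le(2\,\mathrm{opt})^p$. Distinct matched centers have distinct points $z(c)$, and $|C|=k$. Hence at most $U$ points of $S$ are not $z(c)$ for a matched $c$. Call these points *spare*.

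Let $x$ be a young item in the cluster of $c$. Then $d(x,c)\le d(x,h(x))\le2Kr(x)$. Since $r(c)\le r(x)+d(x,c)$, we get
$$d(x,z(c))\le d(x,c)+\tfrac32r(c)\le6Kr(x).\tag{3}$$
Let $o$ be the point of $S$ nearest to $x$. If $d(x,o)\ge r(x)/10$, then $x$ pays at most $60K\,d(x,o)$. Otherwise $r(o)>\frac9{10}r(x)$ and $d(x,o)<r(o)/9$, and there are two cases.

- Suppose $o=z(c')$ for a matched $c'$. Then $r(o)\le\frac52r(c')$, so $d(x,c')<2r(c')$. Thus $c'$ captures $x$, and $x$ pays exactly $d(x,o)$.
- Suppose $o$ is spare. All such items for a given $o$ lie in $B(o,r(o)/2)$, which has weight less than $(2\lambda/r(o))^p$. By (3), each pays at most $7Kr(o)$. Over all spare points, they contribute at most $U(14K\lambda)^p\le(28K\,\mathrm{opt})^p$ to the $p$-th power of the cost.

The young items therefore cost at most $88K\,\mathrm{opt}$.

Each re-anchoring at least halves $u_x$. So if the $i$-th item $x$ is old, then $w(x)^{1/p}u_x\le(i+1)^{-2}$. By Lemma 5.4, $d(x,z(h(x)))\le3K\lambda u_x$. The old items therefore cost at most $3K\lambda\sum_{i\ge1}(i+1)^{-2}\le3K\,\mathrm{opt}$. □

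Next we describe how clusters continue through a round. Define a partial map $\pi$ from the centers at the start of the round to the centers at its end.

- If $c$ starts active, and its chain of successors in the round contains no merge, then $\pi(c)$ is the end of that chain. The chain may be empty, in which case $\pi(c)=c$.
- If $c$ starts inactive, and is neither activated nor removed from $C$, then $\pi(c)=c$.

The map $\pi$ is injective. Indeed, an activation displaces at most one center, and the activated item was not active just before. So two chains of displacements never meet. They end at active centers, whereas the second case gives inactive ones.

An item that starts a round young, in the cluster of $c$, *moves* in that round if it is re-anchored, or $\pi(c)$ is undefined, or it does not end in the cluster of $\pi(c)$. Old items never move.

**Lemma 5.6.** *Every item moves $O(\log m)$ times.*

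*Proof.* Fix an item $x$. An *epoch* is a maximal run of rounds in which $x$ is young and is not anchored. There are $O(\log m)$ anchorings, so it suffices to show that $x$ moves $O(1)$ times in an epoch.

Throughout an epoch, $u=u_x$ is fixed and $R(x)/2<r(x)\le R(x)$. Let $R_1,\dots,R_T$ be the values of $R(x)$ in the phases that meet the epoch, so that $R_{i+1}=4R_i$. Since $r(x)>R_T/2$ at the end of the epoch, the items present then satisfy
$$w(B(x,R_T/2))<(2/u)^p.\tag{4}$$
Call phase $i$ *contested* if, at some moment of it within the epoch, two distinct centers of $C$ lie within $KR_i$ of $x$.

*Step 1: there are $O(1)$ contested phases.* Ignore the $O(\log K)$ phases with $2KR_i>R_T/2$. Take any other contested phase, with centers $c,c'$ where $r(c)\ge r(c')$.

Separation gives $5r(c)\le2KR_i$. So both cores lie in $B(x,2KR_i)$, and each has weight at least $(Ku)^{-p}$. The core of $c$ has weight at least $(\lambda/r(c))^p$, so (4) gives $r(c)>R_i/2$. The two cores are therefore at distance at least $4r(c)>2R_i$, and one of them avoids $B(x,R_i)$. Hence the annulus
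$$\{y:\ R_i<d(x,y)\le2KR_i\}$$
has weight at least $(Ku)^{-p}$.

These annuli lie in the ball of (4), and each item belongs to $O(\log K)$ of them. So there are $O((2K)^p\log K)$ contested phases.

*Step 2: $x$ does not move in a round that meets no contested phase.* The home of $x$ and its captor, if it has one, are both within $KR(x)$ of $x$. So they coincide, and $x$ is in the cluster of its home before and after the round. The home undergoes no merge, because just after a merge the former and the new home would both be centers of $C$ within $KR(x)$ of $x$. Thus $x$ follows $\pi$.

*Step 3: $x$ moves $O(1)$ times in the rounds that meet any one phase $i$.* At most two of these rounds contain a rescaling, and we ignore them. In the other rounds, call the activation of $y$ *near* if $d(x,y)\le2r(y)$.

Let $s$ be the radius of $y$ at a near activation. Then $R_i/2<r(x)\le3s$, and $160s<d(y,A)\le2s+KR_i$. So $R_i/6<s<KR_i$.

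Let $y'$, of radius $s'$, be the next near activation in the phase. By (2), the chain of successors of $y$ is still within $54s$ of $y$. Hence
$$160s'<d(y',A)\le2s'+2s+54s,$$
which gives $s'<s/2$. There are therefore $O(\log K)$ near activations.

Now consider a run of consecutive rounds with no rescaling and no near activation. Radii only shrink, and centers enter $C$ only through activation. So $x$ acquires no new captor during the run. It can lose its captor at most once. While it has no captor, it follows displacements of its home and does not move. While it keeps a captor $c$, that center is not activated, since the activation would be near. So $\pi(c)=c$ unless $c$ is displaced, which happens at most once. Hence $x$ moves at most twice in the run.

There are $O(\log K)$ such runs, which completes Step 3. The three steps together prove the lemma. □

### 5.5. From clusters to labels

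In a round, the *remainder* of a cluster is the set of its items that do not move. Remainders have two properties.

**(a)** *All items of a remainder end in the same cluster.* The young ones go to $\pi(c)$. If there are old ones, then $c$ was active and they go to the end of its chain of successors. This is $\pi(c)$ whenever $\pi(c)$ is defined.

**(b)** *Each new cluster receives at most one remainder that contains young items.* This holds because $\pi$ is injective.

Give each item a *priority* $\varphi(x)$, initially 1. For a set $Z$ of items, define
$$P(Z)=\max\Big\{\sum_{x\in Z\text{ young}}\varphi(x),\ \ \max_{x\in Z\text{ old}}\varphi(x)\Big\},$$
where empty sums and maxima are 0. In the first round, give the clusters arbitrary distinct labels. Every later round ends with Algorithm 2.

---

**Algorithm 2** *UpdateLabels*

1. Take the moving items out of their former clusters.
2. Each new cluster that receives a nonempty remainder takes the label of such a remainder with largest $P$. The items of its other remainders *lose*, and their priorities are multiplied by $3/2$.
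3. Halve the priority of each moving item, and put the item in its new cluster.
4. Put the new item in its cluster. Give distinct unused labels to the clusters that have none.

---

By (a), distinct clusters get distinct labels. There are $k$ clusters, so $k$ labels suffice. An item is relabeled only when it moves or loses.

**Lemma 5.7.** *An item that moves $\mu$ times loses at most $2(\mu+\log(2m))$ times.*

*Proof.* We follow the potential
$$\Phi=\sum_{\text{clusters }Z}P(Z)+\sum_{x\text{ young}}\varphi(x)$$
through Algorithm 2. An item that becomes old in the round is a moving item, and we count it as young until Step 3.

Step 1 does not increase $\Phi$.

In Step 2, a cluster that receives a single remainder leaves $\Phi$ unchanged. Suppose a cluster receives several, of values $P_1\ge P_2\ge\cdots$. By (b), only one of them contributes to the sum over young items. So their union has value at most
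$$\max\{P_1,\tfrac32P_2\}\le P_1+\tfrac12P_2,$$
and the first sum in $\Phi$ falls by at least $P_2/2$. Again by (b), the second sum rises by at most $P_2/2$.

In Step 3, an item of former priority $\varphi$ raises the first sum by at most $\varphi/2$ and lowers the second by at least $\varphi/2$. This holds whether it stays young or becomes old.

Each item adds at most 2 to $\Phi$ when it first appears. Hence $\Phi\le2m$ at all times. An item with $\mu$ moves and $b$ losses has priority $(3/2)^b2^{-\mu}\le\Phi\le2m$, and the claim follows. □

### 5.6. The algorithm

The full algorithm passes each arriving point to the sketch. When the sketch emits an item, we run Algorithm 1, anchor the items that are due, form the clusters, and run Algorithm 2. Each point carries the label of the item to which it is tied.

**Theorem 5.8.** *For every fixed $p\in[1,\infty)$, this deterministic online algorithm runs in time polynomial in $n$ and $\log\Delta$, uses $k$ labels, and is*
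$$\Big(O(1),\ O\big(\min\{\log n,\ \log k+\log\log(n\Delta)\}\big)\Big)\text{-steady}.$$

*Proof.* Before the first round, the labeling of the items has cost zero. Afterwards it is a constant approximation by Lemma 5.5. Lemma 5.1 transfers this guarantee to the points.

An item is relabeled at most once in the first round. By Lemmas 5.6 and 5.7, it is relabeled $O(\log m)$ times afterwards. The bound on $m$ in Lemma 5.1 gives the stated steadiness. The running time follows from Lemma 5.3. □

Combining Theorem 3.2, Lemma 4.1 and Theorem 5.8 answers our question.

**Corollary 5.9.** *Fix $p\in[1,\infty]$ and a sufficiently large constant $\alpha$. Let $n$ be large, let $k\le n/2$, and let $\Delta\ge n^2$. If $p<\infty$, suppose also that $k\ge\min\{\log n,\log\log\Delta\}$. Then the least $\beta$ for which an $(\alpha,\beta)$-steady online algorithm exists is $\Theta(\beta^*)$. In particular, it is $\Theta(\log k+\log\log n)$ when $n^2\le\Delta\le n^{O(1)}$ and $k\ge\log\log n$.*

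For the last sentence, note that $\log\log\Delta=\log\log n+O(1)$ in that range, so the two bounds still agree.

## 6. Conclusions and Future Work

For polynomial spread, a constant-approximate clustering must change its centers $\Omega(k\log n)$ times, but no point needs to change its label more than $O(\log(k\log n))$ times. For $\log\log n\le k\le n/2$, neither randomness nor knowledge of the future improves this bound.

Two questions remain. For finite $p$ and $k=o(\log\log n)$, our bounds are $\Omega(k)$ and $O(\log\log n)$, and we do not know whether $O(k)$ relabelings suffice as they do for $k$-CENTER. Also, our approximation constant is large, and we do not know the smallest ratio at which the same number of relabelings is possible.
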